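# The Price of Deferring the Metropolis–Hastings Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient-based Markov chain can be made exact by checking the true likelihood only occasionally. We determine what this deferral costs. Consider any sampler that is exact for all smooth potentials and makes $q$ queries, $K$ of them exact likelihood evaluations. On some well-conditioned target in $\mathbb R^d$, its squared jump is at most $\sqrt{dKq^3}$ up to logarithms, even after arbitrary tuning of polynomial size. We attain the whole trade-off with a sampler that replaces the Metropolis–Hastings test by a randomized audit of the finished trajectory. With gradient noise of variance $\sigma^2$ per coordinate, the mean squared jump is at most $4K(1+q/\sigma^2)$ in the worst case. For large noise, this makes stochastic gradient leapfrog with one deferred correction optimal among samplers with bounded $K$.

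## 1 Introduction

Markov chain Monte Carlo for large Bayesian models spends two resources. Gradients propose moves, and they may be cheap or noisy. Exact evaluations of the likelihood decide which moves are kept, and each one needs the whole data set. The Metropolis–Hastings (MH) correction makes the chain exact whatever the quality of the gradients (Duane et al., 1987).

Zhang et al. (2020a) and Garriga-Alonso and Fortuin (2021) use this fact to defer the correction until many gradient steps have been taken. The latter argue that exactness should be the standard in Bayesian deep learning, but their experiments reach high acceptance only at a very small learning rate. Is the small step a defect of one integrator, or does every exact sampler need it? How much would a few more exact evaluations buy?

Existing theory does not answer these questions. Scaling results and polynomial lower bounds concern particular algorithms (Beskos et al., 2013; Betancourt, 2015; Chewi et al., 2021; Lee et al., 2021a; Vogrinc and Kendall, 2021), or particular forms of acceptance test (Zhang et al., 2020b). For arbitrary approximate samplers with exact first-order queries, at fixed condition number and accuracy, Zhou and Suzuki (2026) prove a lower bound of $\exp(\Omega(\log^{1/3}d))$ queries. No polynomial bound holds in that setting (OpenAI, 2026). A polynomial lower bound must therefore use exactness itself.

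We prove three results.

- **A limit for all exact samplers.** With $q$ queries, of which $K$ are exact evaluations, the squared jump is $\tilde O(\sqrt{dKq^3})$ on some well-conditioned target. This covers every integrator, schedule and acceptance rule, reversible or not, and every learned proposal of polynomial size (Section 3).
- **A sampler that attains it for all $K\le q$.** It runs a trajectory using gradients alone, and then checks the likelihood at a few random places and scales. Up to logarithms, a jump as long as that between independent draws is thus possible exactly when $Kq^3\ge d$ (Section 4).
- **The cost of noise.** Such a jump requires $K(1+q/\sigma^2)\gtrsim d$. For bounded $K$ and $\sigma\ge1$, the scheme of Garriga-Alonso and Fortuin matches this bound (Section 5).

With accurate gradients, then, deferral is cheap: dividing the number of exact evaluations by eight only doubles the number of gradients. With large independent noise, it needs on the order of $\sigma^2d$ gradients, and no change of integrator can help.

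## 2 Background: exact samplers

A potential $U:\mathbb R^d\to\mathbb R$ defines the target $\pi_U\propto e^{-U}$. A *sampler* is a measurable randomized algorithm that receives a point $\theta$, makes adaptive queries, and almost surely halts with a point $\theta'$. A *gradient query* at $z$ returns $\nabla U(z)$. An *energy query* returns $U(z)$. We count only queries.

Let $\mathcal U$ be the set of potentials $U(z)=\frac12|z|^2-\langle\mu,z\rangle+f(z)$, where $\mu\in\mathbb R^d$ and $f$ is smooth and bounded, with bounded derivatives of every order.

**Definition.** A sampler is *exact* if $\theta\sim\pi_U$ implies $\theta'\sim\pi_U$, for every $U\in\mathcal U$.

This is the guarantee that an MH correction gives. Any fixed number of iterations of random-walk Metropolis, adjusted Langevin, Hamiltonian Monte Carlo or slice sampling is an exact sampler. Chains with persistent momentum are included, by drawing the momentum at the start of the run. Methods whose correctness depends on a user-supplied bound on the derivatives are not included.

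We measure efficiency on *well-conditioned* potentials, meaning $U\in C^2$ with $\frac12I\preceq\nabla^2U\preceq2I$. As in optimal scaling theory, we use the squared jump $|\theta'-\theta|^2$ at stationarity. For independent draws its mean is of order $d$, so a run with a squared jump of $o(d)$ has not produced a new sample.

We write $K$ for the number of energy queries in a run, and $q$ for the total number of queries. Both may be random. Throughout, $d\ge2$, and $C,c>0$ are universal constants that may change between occurrences.

## 3 Fewer exact evaluations force shorter jumps

In this section we assume that the sampler queries the energy at $\theta$ and at $\theta'$. This adds at most two queries, and gives $2\le K\le q$.

**Theorem 1.** *Let $S\ge0$ be an integer, and take any collection of at most $2^S$ exact samplers. There is a well-conditioned $U\in\mathcal U$ on which each of them, started from $\theta\sim\pi_U$, satisfies*
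$$
|\theta'-\theta|^2\le C\log^6(d+S)\,\sqrt{dKq^3}
$$
*with probability at least $1-1/d$.*

A tuning procedure that inspects $U$ in any way and stores $S$ bits selects one of $2^S$ samplers. The theorem therefore covers tuned mass matrices, surrogate models and trained flows. For fixed budgets $K$ and $q$, the bound also holds in expectation, because the exceptional event contributes $O(\sqrt d)$ by Cauchy–Schwarz.

The proof hides many small steps in the potential, where gradient queries rarely find them. At stationarity, the steps around $\theta$ tend to point down. Exactness requires the same run to be plausible when viewed from $\theta'$, where those steps should look unbiased. A few energy queries cannot reconcile the two views. Hidden bumps are a classical device in quadrature lower bounds (Bakhvalov, 1959), and the tilted prior below is a planted model (Achlioptas and Coja-Oghlan, 2008).

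**The hard potentials.** Let $m=\lceil C_0\log(d+S)\rceil$ and $J=\lceil\log_2d\rceil\le m$, with $C_0$ large. Split the coordinates into $\lfloor d/m\rfloor$ blocks of size $m$ and a remainder.

A *tile* $T$ consists of a block $B$, a level $j\in\{1,\dots,J\}$, and a cube $o+[0,1)^m$ in the coordinates of $B$. Writing $\varepsilon=2^{-j}$, the allowed corners are
$$
o=l+k\varepsilon(1,\dots,1),\qquad k\in\{0,\dots,2^j-1\},\quad l\in\mathbb Z^m,\quad |l|_\infty\le3m+1 .
$$
Tiles with the same block, level and shift $k$ are disjoint.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For signs $a_T\in\{\pm1\}$, define
$$
b_T(z)=\prod_{i\in B}\psi\Big(\frac{z_i-o_i}{\varepsilon}\Big)\psi\Big(\frac{o_i+1-z_i}{\varepsilon}\Big),\qquad
U_a(z)=\frac{|z|^2}2+\sum_T\delta_{j(T)}a_Tb_T(z),
$$
where $\delta_j=4^{-j}/(C_1m^3)$.

A tile containing $z$ is *exposed* at $z$ if $z_i-o_i\in[0,\varepsilon)\cup[1-\varepsilon,1)$ for some $i\in B$. Otherwise it *covers* $z$, and $b_T(z)=1$. Unless $T$ is exposed at $z$, all derivatives of $b_T$ vanish there. Each coordinate can expose only two shifts, so
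$$
\text{at most }2m\text{ tiles of each block and level are exposed at any point.}\tag{1}
$$
We have $\|\nabla^2b_T\|\le Cm4^j$, and the Hessian of $U_a$ is block diagonal. For large $C_1$ it follows that $\frac34I\preceq\nabla^2U_a\preceq\frac54I$. Moreover, each block changes the potential by at most $\sum_j2^j\delta_j\le\frac14$.

Cut every axis at the multiples of $2^{-J}$ in $[-3m-1,3m+3]$, assigning each cut point to the interval on its right. This divides $\mathbb R^d$ into finitely many *cells*. The exposed and covering tiles are constant on each cell. The *height* of a cell is the integer
$$
w_a=\sum_{T\text{ covering the cell}}4^{J-j(T)}a_T\in[-4d^3,4d^3].
$$
A *table* $w$ assigns an arbitrary integer in this range to every cell, so each entry has at most $Q=9d^3$ possible values. Put
$$
U_{a,w}(z)=\frac{|z|^2}2+\sum_{T\text{ exposed at }z}\delta_{j(T)}a_Tb_T(z)+\delta_J\,w(\text{cell of }z).
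$$
Then $U_{a,w_a}=U_a$. For other tables the potential is generally discontinuous, but exactness still constrains the sampler.

**Lemma 2.** *Run an exact sampler from $\theta$, answering energy queries with $U_{a,w}$ and gradient queries with $\nabla U_a$. For all $a$, $w$ and measurable $g\ge0$,*
$$
\int\mathbb E\Big[e^{U_{a,w}(\theta')-U_{a,w}(\theta)}g(\theta');\ \text{the run halts}\Big]d\theta\le\int g .
$$

*Proof.* The function $\phi=U_{a,w}-U_a$ is bounded and constant on cells. Let $\phi_r(z)=\mathbb E\phi(z+r\xi)$, where $\xi$ has a smooth density with compact support in $(0,1)^d$. Then $U_a+\phi_r\in\mathcal U$. For this potential, invariance applied to the test function $e^{U_a+\phi_r}g$ gives the claim with equality.

Fix $z$. Because cells contain their left endpoints, $\phi_r$ equals $\phi(z)$ on a neighbourhood of $z$ for all small $r$. A run that halts makes finitely many queries. With the same random seed, it therefore coincides with the run on $U_a+\phi_r$ for all small $r$. Fatou's lemma finishes the proof. ∎

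**Two views of one run.** Let $\mathcal A$ be a *subcube*, that is, the set of sign vectors with prescribed values on some set $F$ of tiles. Draw $(\theta,a)$ from the probability density
$$
\nu(\theta,a)\propto e^{-U_a(\theta)},\qquad a\in\mathcal A,
$$
and run the sampler on $U_a$. Given $a$, we have $\theta\sim\pi_{U_a}$. Given $\theta$, the free signs are independent, with means $-\tanh(\delta_{j(T)}b_T(\theta))$.

Let $D_j$ be the set of level-$j$ tiles outside $F$ that contain $\theta$, do not contain $\theta'$, and were not exposed at any query.

**Lemma 3.** *For every level $j$, integer $K_0\ge2$ and $V>0$,*
$$
\mathbb P\big(K\le K_0,\ |D_j|\ge V\big)\le2Q^{K_0}e^{-V\delta_j^2/32}.
$$

*Proof.* Fix $\theta$ and the seed $\omega$. Let every query disclose the signs of the exposed tiles, and let every energy query also disclose the table entry of its cell. These data determine the answer to the query.

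A *transcript* $\tau$ is the record of a finished run against some pair $(a,w)$. It determines the output $\theta'_\tau$, the set $D_j$, and the difference $\Delta_\tau$ between the energies reported at $\theta'_\tau$ and at $\theta$. Write $a\sim\tau$ if $a$ agrees with the disclosed signs. Below, sums over $\tau$ range over transcripts with $K\le K_0$ and $|D_j|\ge V$, and sums over $a$ range over $\mathcal A$.

If $a\sim\tau$, a uniformly random table produces $\tau$ with probability at least $Q^{-K_0}$. Together with Lemma 2 averaged over tables, this gives, for every $a$,
$$
\sum_{\tau:\,a\sim\tau}1\le Q^{K_0},\qquad
\int\mathbb E_\omega\sum_{\tau:\,a\sim\tau}e^{\Delta_\tau}g(\theta'_\tau)\,d\theta\le Q^{K_0}\int g.\tag{2}
$$

Call $a$ *low* for $\tau$ if $\sum_{T\in D_j}a_T\le-\delta_j|D_j|/4$, and put $\beta=e^{-V\delta_j^2/32}$. No sign in $D_j$ is disclosed, and every tile in $D_j$ covers $\theta$. Under the weights $\nu(\theta,\cdot)$ restricted to $a\sim\tau$, these signs are independent with mean $-\tanh\delta_j\le-\delta_j/2$. Under the weights $\nu(\theta'_\tau,\cdot)$, they are independent with mean zero. Hoeffding's inequality gives
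$$
\sum_{a\sim\tau,\ \text{not low}}\nu(\theta,a)\le\beta\sum_{a\sim\tau}\nu(\theta,a),\qquad
\sum_{a\sim\tau,\ \text{low}}\nu(\theta'_\tau,a)\le\beta\sum_{a\sim\tau}\nu(\theta'_\tau,a).\tag{3}
$$

By the first halves of (2) and (3), the part of the event on which $a$ is not low has probability at most
$$
\beta\sum_a\int\nu(\theta,a)\,\mathbb E_\omega\sum_{\tau:\,a\sim\tau}1\;d\theta\le\beta Q^{K_0}.
$$
If the true run on $U_a$ produces $\tau$, then $\nu(\theta,a)=e^{\Delta_\tau}\nu(\theta'_\tau,a)$. Make this substitution, and then enlarge the sum to all low $a\sim\tau$. By the second halves of (2) and (3), the remaining part has probability at most
$$
\beta\sum_a\int\mathbb E_\omega\sum_{\tau:\,a\sim\tau}e^{\Delta_\tau}\nu(\theta'_\tau,a)\,d\theta
\le\beta Q^{K_0}\sum_a\int\nu(z,a)\,dz=\beta Q^{K_0}.\qquad∎
$$

A block that moves far leaves many tiles, and by (1) the queries expose few of them. Lemma 3 therefore limits how many blocks can move at each scale. Appendix A carries out this count, and finds one sign vector that works for all $2^S$ samplers.

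## 4 A deferred audit attains the trade-off

**Theorem 4.** *Let $1\le L\le N\le d$ be powers of two. There is a sampler that is reversible with respect to $\pi_U$ for every $C^1$ potential with $\int e^{-U}<\infty$, and has the following properties. On every well-conditioned $U$, started from $\pi_U$, it makes $O(N\log d)$ gradient queries and $O(L\log d)$ energy queries in expectation. With probability at least $1/3$,*
$$
|\theta'-\theta|^2\ge\frac{c}{\log^2d}\min\Big\{d,\sqrt{dLN^3}\Big\}.
$$

By Markov's inequality, this jump occurs with constant probability together with $K=O(L\log d)$ and $q=O(N\log d)$. Hence Theorem 1 is sharp up to logarithms whenever $K\le q$ and $Kq^3\le d$.

**The proposal.** We use a finely discretized version of the half-turn dynamics in the proximal bouncy particle sampler of Chen et al. (2026b). Those dynamics build on Lee et al. (2021b), Bouchard-Côté et al. (2018) and Bierkens et al. (2020). The new part is the correction.

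For a parameter $\eta>0$, extend the state to $(\theta,y,p)$, with energy
$$
H=U(\theta)+\frac{|\theta-y|^2}{2\eta}+\frac{|p|^2}2 .
$$
Start by drawing $y\sim\mathcal N(\theta,\eta I)$ and $p\sim\mathcal N(0,I)$. At fixed $y$, write $\theta=y-\eta\nabla U(y)+\sqrt\eta\,u$. Then
$$
H=\tfrac12|u|^2+\tfrac12|p|^2+r_y(u),\qquad G:=\nabla r_y(u)=\sqrt\eta\,\big(\nabla U(\theta)-\nabla U(y)\big).\tag{4}
$$
Given an integer $n$ and a cap $\Lambda\le1$, one *step* does the following.

1. Rotate $(u,p)$ to $(u\cos\varphi+p\sin\varphi,\ p\cos\varphi-u\sin\varphi)$, with $\varphi=\pi/(2n)$.
2. Let $x$ be $\frac\pi n\langle G,p\rangle$ clipped to $[-\Lambda,\Lambda]$. With probability $1-e^{-x_+}$, *bounce*: reflect $p$ in the hyperplane orthogonal to $G$.
3. Rotate by $\varphi$ again.

A *half-turn* is $n$ steps. The proposal consists of $N$ half-turns, with the reflection $y\mapsto2\theta-y$ between consecutive ones. It has $M=Nn$ steps.

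Most steps need no query. We mark each step with probability $\Lambda$, and bounce at a marked step with probability $(1-e^{-x_+})/\Lambda$. The proposal then uses $N+M\Lambda$ gradients in expectation, and no energies.

**Acceptance probability.** Let $E_t$ be the value of $H$ after step $t$. Let $s_t=x$ if step $t$ did not bounce, and $s_t=0$ if it did. Once the trajectory is stored, reading an $E_t$ costs one energy query, and reading an $s_t$ costs at most one gradient query. Define
$$
e_t=E_t-E_{t-1}-s_t .
$$

For a fixed pattern of bounces, the proposal preserves volume. (Take the reflection to be the identity where $G=0$.) Negating $p$ and reversing the pattern retraces the trajectory. In the reversed trajectory, $x$ changes sign at steps without a bounce and is unchanged at bounces. The ratio of the backward to the forward pattern probability is therefore $\exp(\sum_ts_t)$, and the MH ratio is $\exp(-\sum_te_t)$.

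Put $\vartheta=L/M$. Write $e_t=e_t^\flat+e_t^\sharp$, where $e_t^\flat$ is $e_t$ clipped to $[-\vartheta/4,\vartheta/4]$. We accept with probability
$$
\alpha=\exp\Big(-\sum_t(e_t^\flat)_+\Big)\cdot\min\Big\{1,\exp\Big(-\sum_te_t^\sharp\Big)\Big\},\tag{5}
$$
and otherwise return $\theta$. This is a factorized Metropolis rule (Michel et al., 2014; Cornish et al., 2019). Reversal negates every $e_t$, so $\alpha/\alpha_{\rm rev}=\exp(-\sum_te_t)$. Detailed balance for $\theta$ follows.

**The audit.** Computing (5) takes order $M$ queries, which is too many. Estimating it from a subsample, in the manner of Bardenet et al. (2014), would lose exactness. Instead we use a cheap random test whose probability of passing never exceeds the required probability, whatever the potential. This combines the squeeze method (Marsaglia, 1977) with spot-checking (Ergün et al., 2000).

**Lemma 5.** *Let $L<M$ be powers of two, and let $k$ be an integer with $\Gamma:=k\vartheta^2/\Lambda^2\ge8$. There is a procedure that accepts with probability exactly (5), for all real $E_0,\dots,E_M$ and all $s_1,\dots,s_M\in[-\Lambda,\Lambda]$.*

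*It may raise an alarm, after which it reads all its inputs. Apart from that, it reads $O(L\log M)$ of the $E_t$ and $O(kL\log M)$ of the $s_t$ in expectation. If $\max_t|e_t|\le\vartheta/8$, the alarm has probability at most $5L\log_2(M)\,e^{-\Gamma/128}$.*

*Proof.* We simulate the two factors of (5) independently. For the first, select each $t$ with probability $\vartheta$, and reject at a selected $t$ with probability $(1-e^{-(e_t^\flat)_+})/\vartheta$. This examines $L$ steps in expectation.

For the second, consider the dyadic subintervals of $\{1,\dots,M\}$ of length at most $M/L$. The $L$ longest are the *roots*. To *test* an interval $I$, draw $t_1,\dots,t_k$ independently and uniformly from $I$, and compute
$$
X_I=E_{\max I}-E_{\min I-1}-\frac{|I|}k\sum_{i=1}^ks_{t_i}.
$$
Raise an alarm if $X_I>\vartheta|I|/4$.

Test each root once. Test every other interval an independent $\mathrm{Poisson}(4\vartheta|I|)$ number of times. The expected number of tests is at most $5L\log_2M$. Since $\mathbb EX_I=\sum_{t\in I}e_t$, Hoeffding's inequality gives the last claim of the lemma.

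Let $D(I)=\sum_{t\in I}e_t^\sharp$, and call $I$ *heavy* if $D(I)>\vartheta|I|$. A heavy interval passes a test only if $X_I-\mathbb EX_I\le-D(I)/2$. This has probability at most
$$
\exp\Big(-\frac\Gamma8\Big(\frac{D(I)}{\vartheta|I|}\Big)^2\Big)\le\exp\Big(-\frac{D(I)}{\vartheta|I|}\Big).
$$
For a root, $\vartheta|I|=1$, so a heavy root passes with probability at most $e^{-D(I)}$. Any other heavy interval passes all its tests with probability at most $\exp(-4\vartheta|I|(1-e^{-1}))\le e^{-2\vartheta|I|}$.

Now suppose that $I$ is not heavy. We claim that $I$ and its subintervals all pass with probability at most $e^{-D(I)}$. Use induction on $|I|$.

- If $I=\{t\}$, the claim is trivial unless $e_t^\sharp>0$. In that case every test of $I$ raises an alarm, so the probability is $e^{-4\vartheta}\le e^{-D(I)}$.
- If one half of $I$ is heavy, the probability is at most $e^{-\vartheta|I|}\le e^{-D(I)}$.
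- If neither half is heavy, multiply the bounds for the two halves.

Multiplying over the roots shows that the probability $P$ of no alarm satisfies
$$
P\le\alpha^\sharp:=\min\Big\{1,\exp\Big(-\sum_te_t^\sharp\Big)\Big\}.
$$
If there is no alarm, accept. Otherwise read all inputs, compute $P$ and $\alpha^\sharp$, and accept with probability $(\alpha^\sharp-P)/(1-P)$. The total acceptance probability is $\alpha^\sharp$. ∎

Unless there is an alarm, all energy queries can be chosen together once the trajectory is finished. They can then be answered in one pass over the data. Appendix B chooses $\eta$, $n$ and $\Lambda$, and shows that alarms are rare and jumps are long on well-conditioned targets.

## 5 Gradient noise is paid for in every coordinate

Now let each gradient query at $z$ return a fresh random vector with mean $\nabla U(z)$. Call a sampler *exact with stochastic gradients* if it is exact for every such unbiased oracle. The deferred schemes of Zhang et al. (2020a) and Garriga-Alonso and Fortuin (2021) have this property.

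**Theorem 6.** *Suppose that a sampler is exact with stochastic gradients, and always makes at most $q$ gradient queries and $K$ energy queries. Run it at stationarity on $U(z)=\frac12|z|^2-\langle\mu,z\rangle$, with gradient noise $\mathcal N(0,\sigma^2I)$. Then*
$$
\inf_{\mu\in\mathbb R^d}\mathbb E|\theta'-\theta|^2\le4K\Big(1+\frac q{\sigma^2}\Big).
$$

*Proof.* Consider the biased oracle whose $i$-th answer, at the point $z$, is $z-h_i$, with independent $h_i\sim\mathcal N(\mu+b,\sigma^2I)$. It becomes unbiased if each answer is replaced, with probability $\epsilon$, by $z-\mu+b(1-\epsilon)/\epsilon$. This changes the law of the output by at most $q\epsilon$ in total variation. Letting $\epsilon\to0$ shows that $\theta'\sim\mathcal N(\mu,I)$ for every bias $b$.

Put $\Delta=\theta'-\theta$, so that $\mathbb E\Delta=0$ for all $b$. We may differentiate at $b=0$, because $\Delta$ is square integrable and the Gaussian likelihood ratio is differentiable in $L^2$. This gives $\mathbb E\langle\Delta,\sum_{i\le q}(h_i-\mu)\rangle=0$.

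From now on $b=0$. Since $\mathbb E|\theta'-\mu|^2=\mathbb E|\theta-\mu|^2$, we also have $\mathbb E|\Delta|^2=2\mathbb E\langle\Delta,\mu-\theta\rangle$. Average these identities over $\mu\sim\mathcal N(0,\tau^2I)$ to obtain
$$
\mathbb E|\Delta|^2=2\mathbb E\langle\Delta,\zeta\rangle,\qquad
\zeta=(\mu-\theta)+\frac1{\sigma^2}\sum_{i\le q}(\mu-h_i)+\frac\mu{\tau^2}.
$$
Given $\theta$, all the $h_i$ and the seed, the Gaussian posterior formula shows that $\zeta\sim\mathcal N(0,\lambda I)$, where $\lambda=1+q/\sigma^2+\tau^{-2}$.

Under this conditioning, the sampler learns about $\zeta$ only through its energy queries, each of which reveals one linear functional. Orthonormalize these functionals as they are chosen, and let $\Pi$ project onto their span. Each new coordinate is conditionally $\mathcal N(0,\lambda)$, and the unobserved component has conditional mean zero. Therefore
$$
\mathbb E|\Delta|^2=2\mathbb E\langle\Delta,\Pi\zeta\rangle\le2\sqrt{K\lambda\,\mathbb E|\Delta|^2}.
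$$
Hence $\mathbb E|\Delta|^2\le4K\lambda$. Let $\tau\to\infty$. ∎

The first step is related to the heavy-tail obstruction of Chen et al. (2026a). That result bounds the dependence on accuracy, whereas Theorem 6 bounds the dependence on dimension, under Gaussian noise.

**Proposition 7.** *Let $U$ be well-conditioned, with gradient noise $\mathcal N(0,\sigma^2I)$ and $\sigma\ge1$. Draw a fresh momentum, take $N$ leapfrog steps with a fresh gradient in each half-kick, and apply one deferred MH test. For a suitable step size, $\mathbb E|\theta'-\theta|^2\ge c\min\{d,N/\sigma^2\}$ at stationarity.*

This is the scheme of Garriga-Alonso and Fortuin (2021) with zero friction, and the proof is in Appendix C. It has $K=2$ and $q=2N$. So for bounded $K$, $\sigma\ge1$ and large $d$, the optimal cost of a mean squared jump of order $d$ is $\Theta(\sigma^2d)$ stochastic gradients.

**Reading the bound in epochs.** For a whitened regular posterior, $\sigma^2$ is typically of the order of the number of minibatches in an epoch. In that model, $q/\sigma^2$ counts epochs of gradients, and $K$ counts epochs of energies. One deferred correction then needs order $d$ epochs per sample, and no division of the work needs fewer than order $\sqrt d$. Both exceed the full-batch cost in Theorem 4.

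Theorem 6 concerns independent noise, so it does not cover reshuffled sweeps or control variates. Theorem 1 does cover them, by taking all data terms equal.

## 6 Conclusion

Up to logarithms, exact samplers trade likelihood evaluations against gradients along the curve $Kq^3=d$. Tuning cannot improve this curve, and auditing a finished trajectory reaches every point on it with $K\le q$. Independent gradient noise adds the constraint $K(1+q/\sigma^2)\gtrsim d$, which the existing deferred scheme meets when the noise is large.

Our upper bounds concern jump distance, and we have not proved matching mixing times. We have also shown the noisy bound to be sharp only for bounded $K$ and $\sigma\ge1$. The remaining noisy regimes are open.

## Appendix A. Counting the blocks that move

We complete the proof of Theorem 1.

**Tiles have small mass.** Under $\pi_{U_a}$ the blocks are independent, and each has density at most twice the standard Gaussian density. Every tile therefore has probability at most $\gamma=2^{1-m}$. Flipping one sign multiplies $Z_a=\int e^{-U_a}$ by at most $1+\gamma$.

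Put $R=S+d+1$ and $W=4d^3$. Choose $C_0$ large enough that $RW\gamma\le1/(64d)$. Both $\theta$ and $\theta'$ have law $\pi_{U_a}$. By the chi-squared tail bound, for large $C_0$, with probability at least $1-1/(2d)$,
$$
\text{every block of }\theta\text{ and of }\theta',\text{ and both remainders, have norm at most }3\sqrt m.\tag{6}
$$

**Bad runs are rare on subcubes.** Let $\mathcal B(r)$ be the number of blocks in which some coordinate moves by at least $r$. Set
$$
r_j=4mq\,2^{-j},\qquad A=C_2m^{10}Kq^3,
$$
with $C_2$ large. Call a run *bad* if $q\le d$, $|\theta|_\infty\le3m$, and $\mathcal B(r_j)>A/r_j^4$ for some level $j$ with $r_j\le1$.

Consider the planted law on a subcube with $|F|\le RW$. The probability that $\theta$ lies in a tile of $F$ is at most $1/(64d)$. Suppose that it does not, and that $|\theta|_\infty\le3m$.

A coordinate that moves by at least $r_j$, where $r_j\le1$, crosses $4mq$ consecutive multiples of $2^{-j}$. These are distinct modulo one. Its block therefore has $4mq$ level-$j$ tiles that contain $\theta$ but not $\theta'$. By (1), at most $2mq$ of them were exposed. Hence
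$$
|D_j|\ge2mq\,\mathcal B(r_j).
$$
Apply Lemma 3 with $V=CK_0m\delta_j^{-2}$, and take a union bound over $K_0\le d$ and $j\le J$. Outside an event of probability $1/(64d)$, every run with $q\le d$ satisfies, at all levels,
$$
|D_j|\le CKm^7\,16^j=CKm^7(4mq)^4/r_j^4 .
$$
For large $C_2$, the planted probability of a bad run is thus at most $1/(32d)$.

**One potential for all samplers.** We use a moment argument from the study of algorithms with advice (see Guo et al., 2021). Let $a$ now be uniform, and put $\bar Z=\mathbb EZ_a$. For one sampler, define
$$
f(a)=\int e^{-U_a(\theta)}\,\mathbb P(\text{the run from }\theta\text{ on }U_a\text{ is bad})\,d\theta .
$$
If $\mathcal A$ fixes at most $RW$ signs, then $\mathbb E[Z_a\mid\mathcal A]\le(1+\gamma)^{RW}\bar Z\le2\bar Z$. The planted bound gives
$$
\mathbb E[f\mid\mathcal A]\le\bar Z/(16d).\tag{7}
$$

A point lies in at most $4d^2$ tiles, and a bad run makes at most $d$ queries, including the energy at $\theta$. So $f$ is a nonnegative combination of indicators of subcubes that fix at most $W$ signs. Likewise, $f^i$ is such a combination with at most $iW$ fixed signs. Applying (7) repeatedly yields $\mathbb Ef^R\le(\bar Z/(16d))^R$, and hence
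$$
\mathbb P\big(f>\bar Z/(8d)\big)\le2^{-R}.
$$
Over all $2^S$ samplers, these events have total probability at most $2^{-d-1}$.

On the other hand, $\max_aZ_a\le e^{d/2}\bar Z$, so $\mathbb P(Z_a\ge\bar Z/2)\ge e^{-d/2}/2>2^{-d-1}$. Some $a$ therefore has $f(a)/Z_a\le1/(4d)$ for every sampler. We take $U=U_a$.

**The jump.** With probability at least $1-1/d$, the run is not bad and (6) holds. If $A\ge d$, then (6) gives $|\theta'-\theta|^2\le36(d+m)\le Cm\sqrt{Ad}$.

If $A<d$, then $q<d$, and $r_*=(A/d)^{1/4}$ lies in $[r_J,1]$. Rounding down to the nearest $r_j$ gives $\mathcal B(r)\le16A/r^4$ on $[r_J,1]$. By (6),
$$
|\theta'-\theta|^2\le36m\Big(1+\int_0^12r\,\mathcal B(r)\,dr\Big)
\le36m\Big(1+dr_*^2+\frac{16A}{r_*^2}\Big)\le Cm\sqrt{Ad}.
$$
In both cases the bound is $Cm^6\sqrt{dKq^3}$. ∎

## Appendix B. Parameters and estimates for the audited sampler

We complete the proof of Theorem 4. Reversibility was shown in Section 4. Assume now that $U$ is well-conditioned.

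**Parameters.** Let $\rho=C_3\sqrt d$ and $\ell=C_3\sqrt{\log d}$. Call a state *bounded* if $|u|^2+|p|^2\le\rho^2$ and $|\nabla U(y)|\le\rho$. This property does not change during a half-turn.

Under the extended target $\propto e^{-H}$, the vectors $p$ and $v=(y-\theta)/\sqrt\eta$ are independent standard Gaussians, independent of $\theta$. By strong convexity, the distance from $\theta$ to the minimizer has mean $O(\sqrt d)$ and Gaussian tails. Also $u=-v+\sqrt\eta\,\nabla U(y)$. For large $C_3$ and all $\eta\le1$, it follows that
$$
\mathbb P(\text{not bounded})+\mathbb P\big(|\langle G,p\rangle|>\ell|G|\big)\le d^{-20}.\tag{8}
$$

Let $n$ be the power of two in $[d,2d)$, so that $L<M\le2d^2$. For a small constant $c_0$, chosen after $C_3$, set
$$
\eta=\frac{c_0}{\log^2d}\min\Big\{\frac1{N^2},\sqrt{\frac L{Nd}}\Big\},\qquad
\Lambda=\frac{4\pi\eta\rho\ell}n,\qquad k=\frac NL .
$$
For small $c_0$ we have
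$$
n\ge120N\eta\rho^2,\qquad \Gamma=\frac L{N(n\Lambda)^2}\ge2560\log d.\tag{9}
$$
In particular $n\Lambda\le1$, so the expected number of marked steps is at most $N$.

**The errors are small.** At a bounded state, (4) gives $|G|\le4\eta\rho$ and $\|\nabla^2r_y\|\le2\eta$. Along a rotation, the first two derivatives of $H$ are therefore bounded by $4\eta\rho^2$ and $6\eta\rho^2$.

Call a step *good* if its state is bounded and $|\langle G,p\rangle|\le\ell|G|$ after its first rotation. In a good step, $x$ is not clipped. Expand $H$ about the middle of the step. The first-order terms of the two rotations add up to $x$ if there is no bounce, and cancel if there is one. Thus
$$
|e_t|\le6\eta\rho^2\Big(\frac\pi{2n}\Big)^2\le\frac1{8M}\le\frac\vartheta8.\tag{10}
$$

Suppose that the steps before $t$ are good, so that their errors sum to at most $1$. For each bounce pattern, the forward density of this partial trajectory is then at most $e$ times the density of its reversal, started from the extended target. Sum over patterns and use volume preservation. On this event, the law of the state entering step $t$ is at most $e$ times the extended target.

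At a bounded state, the first rotation changes $H$ by at most $1$, which costs one more factor $e$. By (8), the probability that some step is not good is at most $Me^2d^{-20}\le d^{-10}$.

**Cost.** By (9), (10) and Lemma 5, an alarm has probability $O(d^{-10})$. It costs $O(M)=O(d^2)$ queries, which is negligible in expectation. The other costs are $O(N\log d)$ gradients and $O(L\log d)$ energies. If all steps are good, then $\alpha\ge e^{-1/8}$.

**The jump.** Suppose that all steps are good. A bounce changes $p$ by at most $2\ell$, and rotations are isometries. Half-turn $i$ therefore maps $u$ to $-u+\xi_i$, where $\sum_i|\xi_i|$ is at most $2\ell$ times the number of marked steps.

Let $\theta_i,y_i,v_i$ be the values at the start of half-turn $i=0,\dots,N-1$. Define them for $i=N$ by reflecting $y$ once more. Then
$$
v_{i+1}=v_i-2\sqrt\eta\,\nabla U(y_i)+\xi_i,\qquad\theta_{i+1}-\theta_i=\sqrt\eta\,(v_i+v_{i+1}).
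$$
Consequently $\max_i|v_i-v_0|$ is bounded by a random variable with mean
$$
2N\sqrt\eta\,\rho+2\ell M\Lambda\le C\sqrt{c_0d}.
$$
For small $c_0$, this variable is at most $\sqrt d/4$ with probability at least $0.99$. A chi-squared Chernoff bound gives $\mathbb P(|v_0|\ge\sqrt d/2)\ge0.47$.

When both events hold, $|\theta_N-\theta_0|\ge N\sqrt{\eta d}/2$. Such a move is proposed and accepted with probability at least $0.45\,e^{-1/8}>1/3$. Substituting $\eta$ gives the theorem. ∎

## Appendix C. One deferred correction with noisy gradients

We prove Proposition 7. With step size $h\le1$, one leapfrog step is
$$
\bar p=p-\tfrac h2g,\qquad\theta^+=\theta+h\bar p,\qquad p^+=\bar p-\tfrac h2g^+,
$$
where $g=\nabla U(\theta)+\xi$ and $g^+=\nabla U(\theta^+)+\xi^+$. Let $H=U+|p|^2/2$. After $N$ steps, we accept with probability $\min\{1,e^{H_0-H_N}\}$.

For fixed oracle seeds, the steps preserve volume. Negating the momentum and reversing the order of the seeds retraces them. The sampler is therefore exact for every oracle, as observed by Zhang et al. (2020a) and Garriga-Alonso and Fortuin (2021).

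The energy error of one step is
$$
U(\theta^+)-U(\theta)-\tfrac h2\langle\bar p,g+g^+\rangle+\tfrac{h^2}8\big(|g^+|^2-|g|^2\big)
=-\tfrac h2\langle p,\xi+\xi^+\rangle+\mathcal R.
$$
Smoothness gives $|\mathcal R|\le Ch^2(|p|^2+|\nabla U(\theta)|^2+|\xi|^2+|\xi^+|^2)$. At stationarity $\mathbb E|\nabla U|^2\le2d$, so $\mathbb E|\mathcal R|\le Ch^2\sigma^2d$. The first term on the right is a martingale increment, with variance $h^2\sigma^2d/2$ at stationarity.

Let $\tau$ be the first $i$ with $|H_i-H_0|>1$. By volume preservation, on $\{\tau>i\}$ the law of $(\theta_i,p_i)$ is at most $e$ times the stationary law. Chebyshev's and Markov's inequalities for the stopped sums give
$$
\mathbb P(\tau\le N)\le CNh^2\sigma^2d .
$$

Next, $\theta_N-\theta_0-Nhp_0$ is a linear combination of the $2N$ noisy gradients, with deterministic coefficients of size at most $Nh^2$. Hence
$$
\mathbb E\big[|\theta_N-\theta_0-Nhp_0|;\ \tau>N\big]\le CNh\sqrt d\,\big(Nh+h\sigma\sqrt N\big).
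$$
Take $h=c_0\min\{1/N,\ 1/(\sigma\sqrt{Nd})\}$, with $c_0$ small. With probability at least $0.4$, we have $\tau>N$, $|p_0|\ge\sqrt d/2$, and a deviation of at most $Nh\sqrt d/4$. On this event the proposal moves by at least $Nh\sqrt d/4$, and is accepted with probability at least $e^{-1}$. Finally, $N^2h^2d=c_0^2\min\{d,N/\sigma^2\}$. ∎
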